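\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Nonsmooth Low-rank Matrix Optimization\\ with an Accuracy-Independent Number of SVDs}
\author{Claude}
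\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many matrix recovery tasks minimize a nonsmooth convex function, given by samples, over the trace-bounded positive semidefinite cone or the nuclear-norm ball. Garber and Kaplan asked whether optimal sample complexity can be combined with only $O(\log 1/\eps)$ low-rank SVDs. Their method achieves this for smooth objectives. For nonsmooth ones it needs about $1/\eps$ SVDs, and this rate was recently shown to be a barrier for the weak proximal oracle on which it is built.

We answer the question for nonsmooth objectives, without strict complementarity or a warm start. Suppose the objective is $L$-Lipschitz with $\alpha$-quadratic growth and the nonzero eigenvalues of its minimizers are at least $\lambda$, and let $\chi=L/(\alpha\lambda)$. Our method has optimal sample complexity and uses $O(\chi^2\log(\alpha/\eps))$ leading eigenvectors. For strongly convex objectives $O(\chi^2\log 2\chi)$ eigenvectors suffice, \emph{independently of the accuracy and the dimension}. To leading order, the remaining matrix work is $O(L/\sqrt{\alpha\eps})$ products with thin matrices. We prove matching lower bounds in a linear-span model, for both the products and the eigenvectors, up to the factor $\log2\chi$ in the strongly convex case.
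\end{abstract}

\section{Introduction}

This paper concerns convex matrix problems whose objective is nonsmooth and whose solution has low rank. They arise whenever a low-rank model is fitted with a sparsity penalty, a robust loss or an exact penalty for constraints. We study the model
\begin{equation}\label{eq:model}
\min_{X\in\mK} f(X):=G(X)+R(X),\qquad \mK:=\{X\in\Sn: X\succeq0,\ \Tr X\le1\},
\end{equation}
where $\Sn$ is the space of real symmetric $n\times n$ matrices, $G$ is smooth, $R$ is nonsmooth, and both may be given by stochastic oracles. A standard instance is the estimation of a sparse and low-rank matrix \cite{Richard}:
\begin{equation}\label{eq:sparse}
\min_{X\in\mK}\ \tfrac12\|X-\E[M]\|_F^2+\lambda_1\|X\|_1 .
\end{equation}

The main cost in solving \eqref{eq:model} is spectral computation. The projected stochastic subgradient method takes a full SVD per sample. The MOPES method of Thekumparampil et al.\ \cite{MOPES}, restarted under quadratic growth, needs $O(1/\sqrt\eps)$ full SVDs. Its conditional gradient variant MOLES needs only leading eigenvectors, but $O(1/\eps^2)$ of them. Methods with a single projection \cite{Mahdavi} use a subgradient of the constraint, here an eigenvector, in every step.

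Garber and Kaplan \cite{GK} asked for a method with optimal sample complexity that computes only low-rank SVDs, and only $O(\log1/\eps)$ of them. Building on \cite{AZ}, they used a weak proximal oracle to obtain $O(\frac\beta\alpha\log\frac1\eps)$ low-rank SVDs for a $\beta$-smooth, $\alpha$-strongly convex objective. However, they handle a nonsmooth term by smoothing, which makes $\beta$ of order $1/\eps$. On Problem \eqref{eq:sparse} the count is therefore of order $\frac1\eps\log\frac1\eps$. Garber \cite{WPO} recently proved an $\Omega(1/(\alpha\eps))$ lower bound for nonsmooth problems whose feasible set is accessed only through such an oracle.

Other low-rank methods do not close this gap. The low-rank extragradient method \cite{EG} needs a strict complementarity condition and a warm start, and uses $O(1/\eps)$ SVDs. The linear rate of the spectral bundle method \cite{DG} concerns linear semidefinite programs with strict complementarity and a unique dual solution. The Frank--Wolfe method of \cite{FW} converges linearly under the same growth and eigenvalue assumptions as ours, but requires smoothness. The fast guarantees for nonsmooth factored problems in \cite{Char} are local and assume sharp growth. Thus the problem that motivated \cite{GK} has remained open:

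\medskip
\noindent\textit{If the objective is nonsmooth, can the optimal sample complexity be attained with logarithmically many low-rank SVDs? How many are really needed?}
\medskip

We show that logarithmically many suffice under quadratic growth, and that under strong convexity even the logarithm is unnecessary. To state our assumptions, let $\|\cdot\|$ be the Frobenius or Euclidean norm, $\|\cdot\|_2$ the spectral norm, $\Ball(c,\kappa)$ the closed ball with center $c$ and radius $\kappa$, and $\Pi$ the Euclidean projection. Let $\mX^*$ and $f^*$ be the optimal set and value of \eqref{eq:model}.

\begin{assumption}\label{ass}
Let $\Omega=\Ball(0,2)\subset\Sn$.
\begin{itemize}
\item On $\Omega$, $G$ is convex and $\beta$-smooth, $R$ is convex, and $R$ and $f$ are $L$-Lipschitz.
\item At any point of $\Omega$ we can sample an unbiased gradient of $G$ with variance at most $\sigma^2$, and an unbiased subgradient of $R$ with second moment at most $L^2$.
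\item $f(X)-f^*\ge\frac\alpha2\dist(X,\mX^*)^2$ for all $X\in\mK$.
\item Every $X^*\in\mX^*$ has rank at most $r$, and its nonzero eigenvalues are at least $\lambda\in(0,1]$.
\end{itemize}
\end{assumption}

Decreasing $\alpha$ and $r$ if necessary, we assume $\alpha\le L$ and $r\lambda\le1$. We put
\[
\chi:=\frac{L}{\alpha\lambda}\ \ge\ \frac1\lambda\ \ge\ r .
\]
If $f$ is $\alpha$-strongly convex, the third item holds automatically, and the fourth only names the rank and the smallest nonzero eigenvalue of the unique solution.

We count two kinds of matrix operations. An \emph{eigenvector computation} finds an extreme eigenvector of an $n\times n$ matrix; a rank-$r$ SVD counts as $r$ of these. A \emph{thin product} multiplies two matrices when one of the three dimensions is at most $r$, in time $O(rn^2)$. Both must be counted, since enough thin products can simulate an SVD. One thin product costs as much as a single step of the subspace iteration inside a rank-$r$ SVD. Table \ref{tab} summarizes the results.

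\begin{table}[h]\renewcommand{\arraystretch}{1.25}
\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
Algorithm & \#Samples & SVD rank & \#SVDs & \#Extra thin products\\\hline
Projected subgradient & $1/\eps$ & $n$ & $1/\eps$ & --\\
Restarted MOPES \cite{MOPES} & $1/\eps$ & $n$ & $1/\sqrt\eps$ & --\\
MOLES \cite{MOPES} & $1/\eps^2$ & $1$ & $1/\eps^2$ & --\\
Weak proximal \cite{GK,WPO} & $\tilde O(1/\eps)$ & $r$ & $\tilde O(1/\eps)$ & --\\\hline
Theorem \ref{thm:qg} (quadratic growth) & $1/\eps$ & $\le r$ & $\log(1/\eps)$ & $1/\sqrt\eps$\\
Theorem \ref{thm:sc} (strong convexity) & $1/\eps$ & $\le r$ & $O(1)$ & $1/\sqrt\eps$\\\hline
\end{tabular}
\caption{Dependence on $\eps$ for nonsmooth instances of \eqref{eq:model}, with all other parameters fixed. Only the last two rows depend on $\lambda$.}\label{tab}
\end{table}

\subsection{Organization of this paper}
Section \ref{sec:alg} explains the algorithm and states the results. Section \ref{sec:analysis} proves the upper bounds and Section \ref{sec:lower} the lower bounds. Section \ref{sec:apps} treats running times, Problem \eqref{eq:sparse} and the nuclear-norm ball.

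\section{Algorithm and Results}\label{sec:alg}

\subsection{The importance of separating two scales}

Suppose we hold a matrix $P\in\mK$ of rank at most $r$ within distance $\delta\le1$ of a minimizer $X^*$. To halve this distance it suffices to minimize $f$ to accuracy of order $\alpha\delta^2$. Let the diagonal matrix $\Lambda$ hold the eigenvalues of $P$ that are at least $\lambda/2$ (possibly none), and let $Q$ hold corresponding orthonormal eigenvectors. For $B$ of the same shape as $Q$ define
\[
P_0=Q\Lambda Q^\top,\qquad \mT(B)=BQ^\top+QB^\top,\qquad q(B)=B\Lambda^{-1}B^\top .
\]
Then
\begin{equation}\label{eq:factor}
P_0+\mT(B)+q(B)=(Q\Lambda^{1/2}+B\Lambda^{-1/2})(Q\Lambda^{1/2}+B\Lambda^{-1/2})^\top\succeq0 .
\end{equation}
Lemma \ref{lem:model} will show that $X^*$ has the form
\begin{equation}\label{eq:local}
P_0+\mT(B)+W,\qquad \|B\|\le\delta,\quad W\succeq q(B),\quad \Tr W\le\rho:=4\delta^2/\lambda .
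\end{equation}
These constraints are convex in $(B,W)$. The variable $B$ has size $\delta$ and can be updated by thin products. Only $W$ needs eigenvectors, and its size is $O(\delta^2/\lambda)$. A subgradient-type method therefore needs about $(L\rho/(\alpha\delta^2))^2=O(\chi^2)$ updates of $W$, regardless of $\delta$.

The difficulty is the coupling $W\succeq q(B)$. Ignoring it costs $L\rho$, which exceeds the required accuracy by a factor of order $\chi$, and $B$ must change far more often than $O(\chi^2)$ times. We therefore give $f$ a free copy of $W$ and tie the two by a multiplier that is updated rarely. While the multiplier is fixed, one eigenvector yields the best $W$ \emph{for every $B$ at once}, and the resulting cost is a convex quadratic in $B$. A second multiplier, updated often, ties the whole matrix to a copy $U$ on which the stochastic steps are taken. Those steps need no matrix products at all.

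Several ingredients are known. The estimate $\delta^2/\lambda$ is a form of the Procrustes bound of Tu et al.\ \cite{Tu}. Steps on a factor \cite{BM} are combined with eigenvector steps in \cite{HALLaR}. The inner loop on $U$ is Lan's sliding procedure \cite{Lan}, used as in \cite{LLZ,MOPES}, and the fast multiplier takes optimistic steps \cite{RS}. Our contribution is the separation of scales just described, and the argument of Section \ref{sec:sc}, which reuses one multiplier across all scales.

We now give the details. For $W\in\Sn$ let $\widehat W=(W,\Tr W)\in\Sn\times\R$. For $z=(Z,y)\in\Sn\times\R$ let $\Gamma(z)=Z+yI$. Thus $\ip z{\widehat W}=\ip{\Gamma(z)}W$ and $\|\Gamma(z)\|_2\le\sqrt2\|z\|$. Put $\omega=2\rho/\delta$ and $D=2\delta+2\rho$. The main variable is $x=(B,c)$, where $c=(C,c_0)\in\Sn\times\R$ and $\omega c$ is the free copy of $\widehat W$. Define
\[
\mA x=\mT(B)+\omega C,\qquad
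\mC=\{x:\ \|x\|^2\le2\delta^2,\ \Tr(P_0+\mT(B))+\omega c_0\le1\}.
\]
The operator norm of $\mA$ is at most $2+\omega=D/\delta$. The set $\mC$ is a ball cut by a half-space, so projection onto it is explicit. For a target accuracy $\xi$ and a failure probability $p$, let $J=\lceil(44L\rho/\xi)^2\rceil$, let $N$ be the least multiple of $J$ with $N\ge72(\beta\delta^2+LD)/\xi$, and set
\[
b=1+\Big\lfloor\frac{400\sigma^2\delta^2}{pN\xi^2}\Big\rfloor,\quad
m=\Big\lceil\frac{400L^2\delta^2}{pN\xi^2}\Big\rceil,\quad
\eta=\frac{8\delta^2}{N\xi},\quad \tau=\frac{\delta^2}{7LD},\quad \gamma=\frac LD,\quad \zeta=\frac{\alpha\lambda}{288}.
\]
These choices satisfy
\begin{equation}\label{eq:steps}
\max\{\beta,\gamma\}\le\frac1{4\eta},\qquad \gamma\frac{D^2}{\delta^2}\le\frac1{4\tau},\qquad \frac{28L}{\lambda}\le\frac1{2\tau}.
\end{equation}
Let $w_1,\dots,w_m$ be weights proportional to $(1+1/m)^i$ with sum one.

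Algorithm \ref{alg:epoch} performs one epoch, and Algorithm \ref{alg:main} restarts it. The \emph{frozen} mode computes no eigenvectors and is used only in Section \ref{sec:sc}. All oracle queries lie in $\Ball(P,\delta)\subset\Omega$.

\begin{algorithm}[ht]
\caption{$\mathrm{Epoch}(P,\delta,\xi,p)$}\label{alg:epoch}
\begin{algorithmic}
\STATE \textbf{Free mode:} $z^\circ=0$, $\kappa=2L$. \quad\textbf{Frozen mode:} $z^\circ$ is an input, $\kappa=\zeta$.
\STATE \textbf{Initialization:} $x_0=0$, $U_0=P$, $Y_0'=0$, $z_1=z^\circ$.
\FOR{$j=1,\dots,J$}
\STATE Free mode: find a unit $v$ with $v^\top\Gamma(z_j)v\le\lambda_{\min}(\Gamma(z_j))+L/\sqrt J$;
\STATE \qquad $\nu_j=\max\{0,L/\sqrt J-v^\top\Gamma(z_j)v\}$; \ $V_j=vv^\top$ if $\nu_j>0$, and $V_j=0$ otherwise.
\STATE Frozen mode: $\nu_j=3\zeta$, $V_j=0$.
\STATE Define $g_j(x)=\ip{\Gamma(z_j)+\nu_jI}{q(B)}-\omega\ip{z_j}{c}$.
\FOR{$t=(j-1)N/J+1,\dots,jN/J$}
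\STATE $Y_t=\Pi_{\Ball(0,2L)}\big(Y'_{t-1}+\gamma(P_0+\mA x_{t-1}-U_{t-1})\big)$
\STATE $x_t=(B_t,c_t)=\Pi_{\mC}\big(x_{t-1}-\tau(\mA^*Y_t+\nabla g_j(x_{t-1}))\big)$
\STATE Let $\hat G_t$ be the mean of $b$ sampled gradients of $G$ at $u_0:=U_{t-1}$.
\STATE For $i=1,\dots,m$, sample a subgradient $\hat R_i$ of $R$ at $u_{i-1}$ and set
\STATE \qquad $u_i=\Pi_{\Ball(P,\delta)}\big(\frac1{m+1}(u_0+mu_{i-1}-\eta(\hat G_t+\hat R_i-Y_t))\big)$.
\STATE $U_t=u_m$, \quad $\tilde U_t=\sum_iw_iu_i$, \quad $W_t=q(B_t)+(\rho-\Tr q(B_t))V_j$
\STATE $e_t=P_0+\mA x_t-\tilde U_t$, \quad $d_t=\widehat W_t-\omega c_t$, \quad $Y_t'=\Pi_{\Ball(0,2L)}(Y'_{t-1}+\gamma e_t)$
\ENDFOR
\STATE $z_{j+1}=\Pi_{\Ball(z^\circ,\kappa)}\big(z_j+\frac{\kappa}{5\rho\sqrt J}\cdot(\text{mean of $d_t$ over this block})\big)$
\ENDFOR
\STATE Let $\bar x,\bar B,\bar W,\bar U,\bar e,\bar d$ be the means of $x_t,B_t,W_t,\tilde U_t,e_t,d_t$, and $\bar X=P_0+\mT(\bar B)+\bar W$.
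\STATE Free mode: \textbf{return} $\bar X/\max\{1,\Tr\bar X\}$.
\STATE Frozen mode: \textbf{return} $P^+=\Pi_\mK(P_0+\mT(\bar B)+q(\bar B))$ and $\bar d$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Two-scale method for Problem \eqref{eq:model}}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\eps$, $p$, and a pair $(P_1,\delta_1)$, by default $(0,1)$.
\STATE Let $\delta_s=2^{1-s}\delta_1$ and $\xi_s=\alpha\delta_s^2/72$. Let $S$ be the first $s\ge1$ with $\xi_s\le\eps$.
\FOR{$s=1,\dots,S$}
\STATE $X_s=\mathrm{Epoch}(P_s,\delta_s,\xi_s,2^{s-S-1}p)$ in free mode.
\STATE Find $P_{s+1}\in\mK$ of rank at most $r$ with $\|P_{s+1}-X_s\|\le2\min_{\mathrm{rank}(A)\le r}\|A-X_s\|$.
\ENDFOR
\STATE \textbf{return} $X_S$.
\end{algorithmic}
\end{algorithm}

\subsection{Outline of main results}

Throughout, $0<\eps\le\alpha/2$ and $0<p<1$, and $O(\cdot)$ hides only absolute constants.

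\begin{theorem}[quadratic growth]\label{thm:qg}
Under Assumption \ref{ass}, Algorithm \ref{alg:main} returns $X\in\mK$ with $f(X)-f^*\le\eps$ with probability at least $1-p$. The number of eigenvector computations is
\[
O\Big(\chi^2\log\frac\alpha\eps\Big),
\]
and the number of thin products is $O(N_\eps)$, where
\[
N_\eps=\frac{L}{\sqrt{\alpha\eps}}+\Big(\chi^2+\frac\beta\alpha\Big)\log\frac\alpha\eps .
\]
It samples $O(\frac{\sigma^2}{p\alpha\eps}+N_\eps)$ gradients of $G$ and $O(\frac{L^2}{p\alpha\eps}+N_\eps)$ subgradients of $R$.
\end{theorem}

\begin{theorem}[strong convexity]\label{thm:sc}
Suppose in addition that $f$ is $\alpha$-strongly convex on $\Omega$. Then Algorithm \ref{alg:sc} gives the same accuracy guarantee with
\[
O(\chi^2\log2\chi)
\]
eigenvector computations. The other bounds of Theorem \ref{thm:qg} hold with
\[
N_\eps=\frac{L}{\sqrt{\alpha\eps}}+\Big(\chi^6+\chi^3\frac\beta\alpha\Big)\log^5\frac\alpha\eps .
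\]
\end{theorem}

For constant $p$ the leading terms of the sample bounds are the usual optimal ones. Indeed, minimizing $\frac\alpha2\|X-avv^\top\|^2$, for a fixed unit $v$ and unknown $a\in[\frac12,1]$, contains the estimation of a Gaussian mean.

The next theorem concerns \emph{span methods} (Definition \ref{def:span}). These build their matrices from subgradients by linear combinations, eigenvectors, matrix-vector products and outer products. Our algorithms, run with exact eigenvectors, are of this kind.

\begin{theorem}[lower bounds]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds whenever $L\ge C\alpha$, $\lambda\le\frac12$ and $\eps\le\alpha\lambda^2/16$. In sufficiently high dimension, on instances of Assumption \ref{ass} with $r=1$ and exact oracles, a span method needs in the worst case
\begin{enumerate}
\item[(a)] $cL/\sqrt{\alpha\eps}$ rounds of matrix operations, even if $f$ is $\alpha$-strongly convex and a round may contain full SVDs;
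\item[(b)] $c\chi^2$ eigenvector computations, even if $f$ is $\alpha$-strongly convex;
\item[(c)] $c\chi^2\log(\alpha\lambda^2/\eps)$ eigenvector computations under quadratic growth alone,
\end{enumerate}
to find $X\in\mK$ with $f(X)-f^*\le\eps$. Subgradients are free in all three parts, and thin products are free in (b) and (c).
\end{theorem}

Thus, as $\eps\to0$, Algorithm \ref{alg:main} is optimal in samples and, among span methods, in thin products and eigenvectors at the same time. The dependence on $\lambda$ is necessary in this model. Theorem \ref{thm:sc} and part (c) also show that strong convexity and quadratic growth have different eigenvector complexities.

\section{Analysis}\label{sec:analysis}

In the first three lemmas we fix an epoch and a comparator $X^\circ\in\mK$ whose nonzero eigenvalues are at least $\lambda$, with $\Delta:=\|X^\circ-P\|\le\delta$. We begin with \eqref{eq:local}.

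\begin{lemma}[local model]\label{lem:model}
There are $B^\circ$ and $W^\circ$ with $X^\circ=P_0+\mT(B^\circ)+W^\circ$, $\|B^\circ\|\le\Delta$, $W^\circ\succeq q(B^\circ)$ and $\Tr W^\circ\le4\Delta^2/\lambda$. Moreover, $x^\circ:=(B^\circ,\widehat{W^\circ}/\omega)$ lies in $\mC$, and $X^\circ=P_0+\mA x^\circ$.
\end{lemma}

\begin{proof}
Let $F=(X^\circ)^{1/2}-P_0^{1/2}$, $B^\circ=FQ\Lambda^{1/2}$ and $W^\circ=F^2$. Expanding $(P_0^{1/2}+F)^2$ gives the decomposition, and $W^\circ\succeq FQQ^\top F=q(B^\circ)$.

Let $(a_i,p_i)$ and $(b_k,v_k)$ be complete orthonormal systems of eigenpairs of $P$ and $X^\circ$. Put $\pi_{ik}=(p_i^\top v_k)^2$. Put $h_i=\sqrt{a_i}$ if $a_i\ge\lambda/2$, and $h_i=0$ otherwise. Then
\[
\Delta^2=\sum\pi_{ik}(b_k-a_i)^2,\quad
\|B^\circ\|^2=\sum\pi_{ik}h_i^2(\sqrt{b_k}-h_i)^2,\quad
\Tr W^\circ=\sum\pi_{ik}(\sqrt{b_k}-h_i)^2 .
\]
We compare termwise. If $a_i\ge\lambda/2$, then $(\sqrt{b_k}-h_i)^2\le(b_k-a_i)^2/a_i$, which suffices for both bounds. If $a_i<\lambda/2$, then $h_i=0$, and either $b_k=0$, or $b_k\ge\lambda$ and $b_k-a_i\ge b_k/2$. In both cases $b_k\le4(b_k-a_i)^2/\lambda$.

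Finally, $\|x^\circ\|^2\le\delta^2+2\rho^2/\omega^2\le2\delta^2$, and the linear constraint of $\mC$ reads $\Tr X^\circ\le1$.
\end{proof}

The next lemma is the sliding estimate of \cite{Lan} in the form we need.

\begin{lemma}[stochastic steps]\label{lem:slide}
Let $\varsigma=\sigma^2/b+L^2/m$. There is a number $k_m\in[1,2]$ such that, for every $t$,
\begin{multline*}
f(\tilde U_t)-f(X^\circ)-\ip{Y_t}{\tilde U_t-X^\circ}\\
\le\frac{k_m}{2\eta}\big(\|U_{t-1}-X^\circ\|^2-\|U_t-X^\circ\|^2\big)-\frac1{4\eta}\|\tilde U_t-U_{t-1}\|^2+M_t+H_t .
\end{multline*}
Here the $M_t$ are martingale differences with $\E M_t^2\le8\delta^2\varsigma$, and $H_t\ge0$ with $\E H_t\le2\eta\varsigma$.
\end{lemma}

\begin{proof}
Write $A_i=\|u_i-X^\circ\|^2$. The point $u_i$ minimizes
\[
\ip{\hat G_t+\hat R_i-Y_t}{u}+\frac1{2\eta}\|u-u_0\|^2+\frac m{2\eta}\|u-u_{i-1}\|^2
\]
over a ball containing $X^\circ$, and this function is $\frac{m+1}\eta$-strongly convex. If $R_i'$ is the conditional mean of $\hat R_i$, convexity and the Lipschitz property give
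\[
R(u_i)-R(X^\circ)\le\ip{\hat R_i}{u_i-X^\circ}+\ip{R_i'-\hat R_i}{u_{i-1}-X^\circ}+(L+\|\hat R_i\|)\|u_i-u_{i-1}\| .
\]
Combining these two facts with Young's inequality,
\begin{multline*}
R(u_i)-R(X^\circ)+\ip{\hat G_t-Y_t}{u_i-X^\circ}+\frac{\|u_i-u_0\|^2}{2\eta}\\
\le\frac{A_0+mA_{i-1}-(m+1)A_i}{2\eta}+\ip{R_i'-\hat R_i}{u_{i-1}-X^\circ}+\frac{\eta(L+\|\hat R_i\|)^2}{2m}.
\end{multline*}
Average with the weights $w_i$, and use Jensen's inequality on the left. Let $\phi=(1+1/m)^m\ge2$ and $k_m=\phi/(\phi-1)$. We have $mw_{i+1}=(m+1)w_i$, $mw_1=k_m-1$ and $(m+1)w_m=k_m$. So the first term on the right sums to $k_m(A_0-A_m)/(2\eta)$.

Next let $n_t=\nabla G(u_0)-\hat G_t$. Convexity, smoothness and Young's inequality give
\[
G(\tilde U_t)-G(X^\circ)\le\ip{\hat G_t}{\tilde U_t-X^\circ}+\ip{n_t}{u_0-X^\circ}+2\eta\|n_t\|^2+\Big(\frac\beta2+\frac1{8\eta}\Big)\|\tilde U_t-u_0\|^2 .
\]
Adding the two bounds and using \eqref{eq:steps} proves the inequality, with
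\begin{align*}
M_t&=\ip{n_t}{u_0-X^\circ}+\sum_iw_i\ip{R_i'-\hat R_i}{u_{i-1}-X^\circ},\\
H_t&=2\eta\|n_t\|^2+\frac\eta{2m}\sum_iw_i(L+\|\hat R_i\|)^2 .
\end{align*}
The summands of $M_t$ are martingale differences. The moment bounds follow from $\|u_i-X^\circ\|\le2\delta$ and $\sum_iw_i^2\le w_m\le2/m$.
\end{proof}

We can now bound the error of an epoch in either mode.

\begin{lemma}[one epoch]\label{lem:epoch}
In free mode, with probability at least $1-p$, the output $X$ lies in $\mK$ and satisfies $f(X)\le f(X^\circ)+\xi$. In frozen mode, if $\|z^\circ\|\le2L$ and $\Gamma(z^\circ)\succeq-\zeta I$, then with probability at least $1-p$,
\begin{equation}\label{eq:frozen}
f(\bar U)+2L\|\bar e\|+\ip{z^\circ}{\bar d}+\zeta\|\bar d\|\le f(X^\circ)+\xi+\frac\alpha{24}\Delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $x\in\mC$ we have $\Tr q(B)\le2\|B\|^2/\lambda\le\rho$. Hence $W_t\succeq q(B_t)$, $\Tr W_t\le\rho$, and $\|d_t\|\le\sqrt2\rho+\sqrt2\omega\delta\le5\rho$.

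\emph{Step 1: eliminating $W$.} Let $A_j=\Gamma(z_j)+\nu_jI$. In both modes $0\preceq A_j\preceq7LI$. The lower bound follows from the choice of $\nu_j$ in free mode, and from $\Gamma(z_j)\succeq-(1+\sqrt2)\zeta I$ in frozen mode. The upper bound follows from $\|\Gamma(z_j)\|_2\le3L$ and $\nu_j\le4L$. Thus $g_j$ is convex and $(28L/\lambda)$-smooth. Since $W^\circ\succeq q(B^\circ)$,
\[
g_j(x^\circ)\le\ip{A_j-\Gamma(z_j)}{W^\circ}=\nu_j\Tr W^\circ .
\]
Let $t$ belong to block $j$. If the mode is free and $\nu_j>0$, then $\Tr W_t=\rho$ and $\ip{A_j}{V_j}=L/\sqrt J$, so
\[
\ip{z_j}{d_t}=\ip{A_j}{W_t}-\nu_j\rho-\omega\ip{z_j}{c_t}\le g_j(x_t)-\nu_j\rho+L\rho/\sqrt J .
\]
In all other cases $W_t=q(B_t)$ and $\ip{z_j}{d_t}\le g_j(x_t)$. Set $\chi_0=0$ in free mode, and $\chi_0=\alpha\Delta^2/24\ge3\zeta\Tr W^\circ$ in frozen mode. In every case we obtain
\begin{equation}\label{eq:elim}
\ip{z_j}{d_t}\le g_j(x_t)-g_j(x^\circ)+L\rho/\sqrt J+\chi_0 .
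\end{equation}

\emph{Step 2: the fast variables.} The update of $x_t$ is a projected gradient step on a convex function that is $\frac1{2\tau}$-smooth, by \eqref{eq:steps}. Therefore
\begin{equation}\label{eq:x}
\ip{Y_t}{\mA(x_t-x^\circ)}+g_j(x_t)-g_j(x^\circ)\le\frac{\|x_{t-1}-x^\circ\|^2-\|x_t-x^\circ\|^2}{2\tau}-\frac{\|x_t-x_{t-1}\|^2}{4\tau}.
\end{equation}
Let $e_t'=P_0+\mA x_{t-1}-U_{t-1}$ and $Y\in\Ball(0,2L)$. The projections defining $Y_t'$ and $Y_t$ give
\begin{align*}
2\gamma\ip{e_t}{Y-Y_t'}&\le\|Y-Y'_{t-1}\|^2-\|Y-Y_t'\|^2-\|Y_t'-Y'_{t-1}\|^2,\\
2\gamma\ip{e_t'}{Y_t'-Y_t}&\le\|Y_t'-Y'_{t-1}\|^2-\|Y_t'-Y_t\|^2 .
\end{align*}
Adding $2\gamma\ip{e_t-e_t'}{Y_t'-Y_t}\le\gamma^2\|e_t-e_t'\|^2+\|Y_t'-Y_t\|^2$ and using \eqref{eq:steps},
\begin{equation}\label{eq:Y}
\ip{Y-Y_t}{e_t}\le\frac{\|Y-Y'_{t-1}\|^2-\|Y-Y'_t\|^2}{2\gamma}+\frac{\|x_t-x_{t-1}\|^2}{4\tau}+\frac{\|\tilde U_t-U_{t-1}\|^2}{4\eta}.
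\end{equation}
Note that $e_t=\mA(x_t-x^\circ)-(\tilde U_t-X^\circ)$. When we add Lemma \ref{lem:slide} and \eqref{eq:elim}--\eqref{eq:Y}, the terms containing $Y_t$, $g_j$ and the squared increments all cancel. The telescoping terms sum to at most
\[
\frac{\delta^2}\eta+\frac{\delta^2}\tau+\frac{2L^2}\gamma=\frac{N\xi}8+9LD\le\frac{N\xi}4 .
\]
Average over $t$ and maximize over $Y$. With $j(t)$ the block of $t$, this gives
\[
f(\bar U)-f(X^\circ)+2L\|\bar e\|+\frac1N\sum_t\ip{z_{j(t)}}{d_t}\le\frac\xi4+\frac{L\rho}{\sqrt J}+\chi_0+\frac1N\sum_t(M_t+H_t).
\]

\emph{Step 3: the slow multiplier and the noise.} The $z_j$ are $J$ steps of online gradient ascent over $\Ball(z^\circ,\kappa)$, started at the center, with gradients of norm at most $5\rho$. The standard regret bound gives
\[
\ip{z^\circ}{\bar d}+\kappa\|\bar d\|\le\frac1N\sum_t\ip{z_{j(t)}}{d_t}+\frac{5\kappa\rho}{\sqrt J},
\]
and $(L+5\kappa)\rho/\sqrt J\le\xi/4$. Also $\varsigma\le pN\xi^2/(200\delta^2)$. By Chebyshev's inequality the mean of the $M_t$ exceeds $\xi/4$ with probability at most $128p/200$. By Markov's inequality the mean of the $H_t$ does so with probability at most $64p/200$. So with probability at least $1-p$,
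\[
f(\bar U)+2L\|\bar e\|+\ip{z^\circ}{\bar d}+\kappa\|\bar d\|\le f(X^\circ)+\xi+\chi_0 .
\]
In frozen mode this is \eqref{eq:frozen}.

\emph{Step 4: feasibility.} Write $\bar d=(\bar d_{\rm mat},\bar d_{\rm tr})$. By \eqref{eq:factor}, $W_t\succeq q(B_t)$ and $\bar x\in\mC$, in both modes
\begin{equation}\label{eq:feas}
\bar X\succeq0,\qquad \bar X=\bar U+\bar e+\bar d_{\rm mat},\qquad \Tr\bar X\le1+\bar d_{\rm tr}.
\end{equation}
Hence the free output $X$ lies in $\mK$. Since $\|\bar X\|\le\Tr\bar X$, we have $\|X-\bar X\|\le|\bar d_{\rm tr}|$. Thus $f(X)\le f(\bar U)+L\|\bar e\|+\sqrt2L\|\bar d\|\le f(X^\circ)+\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qg}]
We allow any initial $P_1\in\mK$ of rank at most $r$ with $\dist(P_1,\mX^*)\le\delta_1$ and $\sqrt{\eps/\alpha}\le\delta_1\le1$. Suppose $\dist(P_s,\mX^*)\le\delta_s$. Conditionally on the past, apply Lemma \ref{lem:epoch} with the minimizer nearest to $P_s$. On success $f(X_s)-f^*\le\xi_s$, so $\dist(X_s,\mX^*)\le\delta_s/6$. Since minimizers have rank at most $r$,
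\[
\dist(P_{s+1},\mX^*)\le3\dist(X_s,\mX^*)\le\delta_{s+1}.
\]
By induction and a union bound, $f(X_S)-f^*\le\eps$ with probability at least $1-p$.

There are $S=O(1+\log(\alpha\delta_1^2/\eps))$ epochs, and $\xi_s\ge4^{S-s}\eps/72$. In each epoch $L\rho/\xi_s=288\chi$, so it uses $J+r=O(\chi^2)$ eigenvectors. It has $N=O(\chi^2+\beta/\alpha+L/(\alpha\delta_s))$ iterations, each with $O(1)$ thin products. These values of $N$ sum to $O(N_\eps)$. Epoch $s$ samples
\[
Nb\le N+O\Big(\frac{2^{S-s}\sigma^2}{p\alpha\xi_s}\Big)=N+O\Big(\frac{2^{s-S}\sigma^2}{p\alpha\eps}\Big)
\]
gradients of $G$, and $Nm$ obeys the same bound with $L$ in place of $\sigma$. Summing over $s$ completes the proof.
\end{proof}

\subsection{Strongly convex setting}\label{sec:sc}

Now let $f$ be $\alpha$-strongly convex on $\Omega$, with minimizer $X^*$. Choose $G^*\in\partial f(X^*)$ such that $X^*$ minimizes $\ip{G^*}{\cdot}$ over $\mK$. Put $y^*=\max\{0,-\lambda_{\min}(G^*)\}$ and $z^*=(G^*,y^*)$. Then
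\[
\Gamma(z^*)\succeq0,\qquad \ip{G^*}{X^*}=-y^*,\qquad \|G^*\|\le L,\qquad \|z^*\|\le\sqrt2L .
\]
Algorithm \ref{alg:main} learns a new multiplier at every scale. Under strong convexity the single multiplier $z^*$ serves all scales. The next lemma shows that a frozen epoch either contracts the distance to $X^*$ or reveals a direction towards $z^*$.

\begin{lemma}[contraction or separation]\label{lem:cut}
Let $\Delta=\|P-X^*\|\le\delta\le\lambda/8$, and suppose \eqref{eq:frozen} holds with $X^\circ=X^*$. Then
\[
\frac\alpha6\|P^+-X^*\|^2+\zeta\|\bar d\|\le\frac\alpha{24}\Delta^2+\ip{z^*-z^\circ}{\bar d}+\xi+8\alpha\rho^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:feas}, $\ip{G^*}{\bar X-X^*}\ge y^*(1-\Tr\bar X)\ge-y^*\bar d_{\rm tr}$. Hence $\ip{G^*}{\bar U-X^*}\ge-\ip{z^*}{\bar d}-L\|\bar e\|$. Strong convexity and \eqref{eq:frozen} now give
\[
\frac\alpha2\|\bar U-X^*\|^2+L\|\bar e\|+\zeta\|\bar d\|\le\frac\alpha{24}\Delta^2+\ip{z^*-z^\circ}{\bar d}+\xi .
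\]
Since $\omega\le1$ and $\bar e=\mA(\bar x-x^\circ)-(\bar U-X^*)$, we have $\|\bar e\|\le11\delta\le2$. So $L\|\bar e\|\ge\frac\alpha2\|\bar e\|^2$. Finally, if $\bar C$ denotes the $C$-component of $\bar x$, then
\[
P_0+\mT(\bar B)+q(\bar B)=\bar U+\bar e+q(\bar B)-\omega\bar C,\qquad \|q(\bar B)-\omega\bar C\|\le4\rho .
\]
The projection is nonexpansive, so $\|P^+-X^*\|^2\le3(\|\bar U-X^*\|^2+\|\bar e\|^2+16\rho^2)$. The lemma follows.
\end{proof}

We cannot observe which alternative occurred. Algorithm \ref{alg:sc} instead accumulates the residuals of successive scales. A small sum certifies progress, and a large sum separates $z^\circ$ from $z^*$ with margin. The outer loop is the classical relaxation method for linear inequalities \cite{Agmon}, and confining the multiplier to a small ball is in the spirit of \cite{Ball}. By \eqref{eq:factor}, $P^+$ has rank at most $r$ and is obtained from an $n\times r$ factor by orthogonalization and an $r\times r$ eigenproblem. This takes $O(nr^2)$ time, which is within the cost of one thin product.

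Set $\theta=\zeta/(648L)=\Theta(1/\chi)$ and $K=\lceil18L^2/\zeta^2\rceil+1$. For $s\ge1$ let $\delta_s=2^{1-s}\theta\lambda$, and let $T$ be the largest integer with $2^{-T}\theta\lambda\ge\chi^3\sqrt{\eps/\alpha}$. Put
\[
k_s=T+1-s,\qquad \xi_s=\frac{\alpha\theta\delta_s^2}{2k_s^2},\qquad p_s=\frac p{6Kk_s^2}.
\]

\begin{algorithm}[ht]
\caption{Two-scale method for strongly convex objectives}\label{alg:sc}
\begin{algorithmic}
\STATE If $T<1$, run Algorithm \ref{alg:main} and stop.
\STATE \textbf{Phase 1.} Run Algorithm \ref{alg:main} with accuracy $\alpha\theta^4\lambda^2/18$ and failure probability $p/3$. Let $P_1$ be its last rank-$r$ matrix, and let $z^\circ=0$.
\STATE \textbf{Phase 2.} Repeat the following at most $K$ times (return $0$ if Phase 3 is not reached).
\STATE \quad 1. Find a unit $v$ with $v^\top\Gamma(z^\circ)v\le\lambda_{\min}(\Gamma(z^\circ))+\zeta/2$.
\STATE \qquad If $v^\top\Gamma(z^\circ)v<-\zeta/2$, set $a=(vv^\top,1)$ and go to step 3.
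\STATE \quad 2. Set $a=0$. For $s=1,\dots,T$:
\STATE \qquad\quad $(P_{s+1},\bar d_s)=\mathrm{Epoch}(P_s,\delta_s,\xi_s,p_s)$, frozen at $z^\circ$; \quad $a\gets a+\bar d_s/\delta_s^2$;
\STATE \qquad\quad if $\zeta\|a\|>6\alpha\theta$, go to step 3.
\STATE \qquad If this test is never triggered, go to Phase 3.
\STATE \quad 3. $z^\circ\gets\Pi_{\Ball(0,2L)}\big(z^\circ+\frac\zeta3\,a/\|a\|\big)$.
\STATE \textbf{Phase 3.} Run Algorithm \ref{alg:main} from $(P_{T+1},\delta_{T+1})$ with accuracy $\eps$ and failure probability $p/3$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:sc}]
If $T<1$, then $\log(\alpha/\eps)=O(\log2\chi)$ and Theorem \ref{thm:qg} applies. Let $T\ge1$. We have $K\sum_sp_s\le p/3$. So with probability at least $1-p$, every epoch that meets the hypotheses of Lemma \ref{lem:epoch} with $X^\circ=X^*$ also meets its conclusion. We work on this event. Phase 1 then gives $\|P_1-X^*\|\le\theta^2\lambda=\theta\delta_1$.

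Consider an execution of step 2. Step 1 guarantees $\Gamma(z^\circ)\succeq-\zeta I$. Let $\Phi_s=\frac\alpha{24}\|P_s-X^*\|^2/\delta_s^2$, and let $a_s$ be the value of $a$ after epoch $s$. Suppose $\Phi_i\le\alpha/24$ for all $i\le s$, so that Lemma \ref{lem:cut} applies to these epochs. Divide its $i$th instance by $\delta_i^2=4\delta_{i+1}^2$ and sum:
\[
\Phi_{s+1}+\zeta\|a_s\|\le\ip{z^*-z^\circ}{a_s}+\Phi_1+\sum_{i\le s}\frac{\xi_i}{\delta_i^2}+\sum_{i\le s}\frac{128\alpha\delta_i^2}{\lambda^2}
\le\ip{z^*-z^\circ}{a_s}+3\alpha\theta .
\]
The last step uses $\Phi_1\le\alpha\theta$, $\sum_k1/(2k^2)<1$ and $171\theta\le1$. If the test is not triggered, then $\|z^*-z^\circ\|\le4L$ gives
\[
\Phi_{s+1}\le\frac{24L\alpha\theta}\zeta+3\alpha\theta\le\frac{27L\alpha\theta}{\zeta}=\frac\alpha{24},
\]
and the induction continues. If it is triggered, then $\ip{z^*-z^\circ}{a}\ge\zeta\|a\|/2$.

If step 3 is reached from step 1, then $\ip{z^*-z^\circ}{a}>\zeta/2$ and $\|a\|=\sqrt2$. So at every visit to step 3 we have $\ip{z^*-z^\circ}a\ge\zeta\|a\|/3$, and the update decreases $\|z^\circ-z^*\|^2$ by at least $\zeta^2/9$. This quantity starts at no more than $2L^2$, so there are fewer than $K$ visits. Hence Phase 3 is reached with $\|P_{T+1}-X^*\|\le\delta_{T+1}$, and it returns an $\eps$-optimal point.

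It remains to count. Phases 1 and 3 have $O(\log2\chi)$ epochs each, and Phase 2 computes at most $K=O(\chi^2)$ eigenvectors. This proves the eigenvector bound. Since $T\ge1$, we have $\eps=O(\alpha\theta^4\lambda^2)$, so the other costs of Phases 1 and 3 obey Theorem \ref{thm:qg}. In Phase 2, $\delta_s^2/\xi_s=O(\chi k_s^2/\alpha)$, so epoch $s$ has
\[
N=O\Big(\chi^4k_s^4+\chi k_s^2\frac\beta\alpha+\frac{\chi k_s^2L}{\alpha\delta_s}\Big),\qquad
Nb\le N+O\Big(\frac{\chi^4k_s^6\sigma^2}{p\alpha^2\delta_s^2}\Big),
\]
and likewise for $Nm$ with $L$ in place of $\sigma$. Substitute $\delta_s\ge2^{k_s}\chi^3\sqrt{\eps/\alpha}$, sum over $s\le T=O(\log(\alpha/\eps))$, and multiply by $K$. This gives the stated bounds.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{definition}\label{def:span}
A \emph{span method} maintains subspaces $\mM\subset\Sn$ and $\mV\subset\R^n$, both initially $\{0\}$, and outputs a matrix in $\mM\cap\mK$. It may repeatedly enlarge
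\begin{enumerate}
\item $\mM$ by a subgradient of $f$ at a point of $\mM\cap\Omega$;
\item $\mM$ by $vw^\top+wv^\top$, or $\mV$ by $Av$, for $v,w\in\mV$ and $A\in\mM$;
\item $\mV$ by an eigenvector of a matrix $A\in\mM$, for an eigenvalue of its choice.
\end{enumerate}
An operation of type 3 is an eigenvector computation. A \emph{round} is a maximal run of operations of types 2 and 3. Subgradients and eigenvectors that are not unique are chosen adversarially.
\end{definition}

We pad each instance with spare coordinates on which $f$ depends only through norms. A request for the eigenvalue $0$ is answered by an unused spare coordinate vector, and the dimension is taken large enough to allow this. Projections onto $\mK$, of any rank, need no such requests. For an index set $I$, let $\R^I$ be the vectors supported on $I$, and $\mathbb S^I$ the symmetric matrices supported on $I\times I$. In this section $e_i$ denotes a coordinate vector. In all instances we take $G=0$ and $R=f$.

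\subsection{Rounds of matrix operations}

We use a chain in the style of \cite{AS,WS}, arranged so that subgradient calls alone cannot advance along it.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $N=\lfloor L/(9\sqrt{\alpha\eps})\rfloor$ and $h=L/(8\alpha N^{3/2})$. For $C$ large we have $N\ge2$ and $Nh^2\le\frac12$. Index the coordinates by $0,1,\dots,N,1',\dots,N'$. Put $b_i(X)=\sqrt2X_{0i}$ and $c_i(X)=X_{i'i'}$, and define
\[
l_1=h-b_1+c_1,\qquad l_i=b_{i-1}+c_{i-1}-b_i+c_i\quad(2\le i\le N),
\]
\[
f(X)=\frac\alpha2\|X-e_0e_0^\top\|^2+\frac L{4\sqrt N}\sum_{i=1}^N\max\{0,l_i(X)\}.
\]
The gradients $E_i=\nabla l_i$ are pairwise orthogonal with $\|E_i\|\le2$, so $f$ is $L$-Lipschitz on $\Omega$. The optimality condition gives $X^*=\Pi_\mK(e_0e_0^\top-\sum_iy_iE_i)$ for some $y_i\ge0$. The matrix being projected has one block of the form $\left(\begin{smallmatrix}1&w^\top\\w&0\end{smallmatrix}\right)$ and one nonpositive diagonal block. It therefore has a single positive eigenvalue, which is at least $1$. So $X^*$ has rank one and trace one.

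Let $I_k$ consist of $0,\dots,k$, of $1',\dots,k'$, and of the spare coordinates. We claim that after $k<N$ rounds, and until the next one, $\mV\subset\R^{I_k}$ and $\mM\subset\mathbb S^{I_k}+\spn(E_{k+1})$. On the latter space $l_i=0$ for all $i\ge k+2$, by orthogonality. So at each of its points it contains a subgradient of $f$. A further round produces only objects supported on $I_{k+1}$. This proves the claim.

After fewer than $N-1$ rounds the output $X$ thus has $b_N(X)=0$. Since $X\succeq0$, we get $\sum_il_i(X)\ge h$, so $f(X)\ge Lh/(4\sqrt N)=2\alpha Nh^2$. On the other hand, for $x=\sqrt{1-Nh^2}\,e_0+h\sum_{i=1}^Ne_i$ all $l_i(xx^\top)$ are nonpositive, so $f^*\le\alpha Nh^2$. The error is at least $\alpha Nh^2=L^2/(64\alpha N^2)>\eps$.
\end{proof}

\subsection{Eigenvector computations}

The following construction hides one coordinate among many. Like the classical lower bound for conditional gradient methods \cite{Jaggi}, it uses the fact that a sparse vector with a large sum has a large Euclidean norm. Given $\mu>0$, let $d=\lfloor(L/6\mu)^2\rfloor$. Below $\mu=\Theta(\alpha\lambda)$, so $d=\Theta(\chi^2)$, and $d\ge64$ for $C$ large. Let $w\in\R^{2d}$ have $d$ entries $1$ followed by $d$ entries $-1$. For $x\in\R^{2d}$ define the convex functions
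\[
\ell(x)=2\mu\ip{\mathbf 1-w}x,\qquad
a(x)=\mu\max\{\ip yx:\|y\|\le\sqrt d,\ y_1\le1\}-2\mu\ip{\mathbf 1}x .
\]
Both $\ell$ and $a+\ell$ are $4\mu\sqrt d$-Lipschitz. We have $\ell(x)\ge0$ for $x\ge0$. For $t\ge0$ we have $\ell(te_1)=0$ and $a(te_1)\le-\mu t$.

\begin{lemma}[hiding a coordinate]\label{lem:hide}
Let $1\notin I\subset\{1,\dots,2d\}$ with $|I|\le d/64$, and let $x\in\R^I+\spn(w)$. Then $a(x)\ge\mu\sqrt d\|x\|/2$, and $a+\ell$ has a subgradient at $x$ that lies in $\R^I+\spn(w)$.
\end{lemma}

\begin{proof}
Outside $I$ we have $x=tw$ for some $t$, so $|x_1|=|t|\le\|x\|/\sqrt d$. Hence $y=\sqrt d\,x/\|x\|$ (or $y=0$ if $x=0$) attains the maximum in $a(x)$, and $\mu y-2\mu w$ is the required subgradient. Moreover,
\[
\ip{\mathbf 1}x=\sum_{i\in I}(x_i-tw_i)\le2\sqrt{|I|}\,\|x\|\le\sqrt d\|x\|/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $\mu=\alpha\lambda$. With $x$ the first $2d$ diagonal entries of $X$, put
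\[
f(X)=\frac\alpha2\|X\|^2+\ell(x)+\max\{a(x),-\mu x_1\}.
\]
This function is $\alpha$-strongly convex and $L$-Lipschitz on $\Omega$. On $\mK$ we have $f(X)\ge\frac\alpha2\|X-\lambda e_1e_1^\top\|^2-\frac{\alpha\lambda^2}2$, with equality at $X^*=\lambda e_1e_1^\top$.

We maintain a set $I\not\ni1$ with $\mV\subset\R^I$ and $\mM\subset\mathbb S^I+\spn(\mathrm{Diag}(w))$. Operations of type 2 preserve this property. So do subgradient calls, by Lemma \ref{lem:hide}, as long as $I$ has at most $d/64$ non-spare elements. A matrix in $\mM$ consists of a block on $I$ and a diagonal block outside $I$ with entries in $\{t,-t,0\}$. So each of its eigenvalues has an eigenvector that either lies in $\R^I$ or is a coordinate vector other than $e_1$. Thus an eigenvector computation adds at most one element to $I$. After at most $d/64$ of them, the output satisfies $f(X)\ge0=f^*+\alpha\lambda^2/2>f^*+\eps$.
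\end{proof}

To prove part (c), we repeat this construction at every scale. Adding the copies would increase the Lipschitz constant, so we nest them in a maximum.

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
Let $\mu=96\alpha\lambda$, $S=\lfloor\log_{16}(\alpha\lambda^2/\eps)\rfloor\ge1$ and $\delta_s=4^{-s}$. Use a coordinate $0$ and $S$ blocks of $2d$ coordinates. Let $u_s$ be the first coordinate vector of block $s$. Let $\ell_s(X)$ and $a_s(X)$ be $\ell$ and $a$ applied to the diagonal of block $s$, and let $D_s$ be $\mathrm{Diag}(w)$ placed on that block. For $0\le s\le S$ put $x_s=e_0+\sum_{i=1}^s\delta_iu_i$ and $X_s=x_sx_s^\top$. Then
\[
1\le\|x_s\|^2\le\tfrac{16}{15},\qquad \|X_s-X_{s-1}\|\le2\delta_s,\qquad \|X_S-X_s\|\le\tfrac23\delta_s .
\]
Define the convex functions
\begin{align*}
g_s(X)&=\frac{\mu\delta_s}8\big(\|X-X_s\|-\|X_S-X_s\|\big)+\sum_{i=1}^s4^{i-s}\ell_i(X)&&(0\le s\le S),\\
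m_s(X)&=\tfrac14g_{s-1}(X)+\ell_s(X)+a_s(X)+\mu\delta_s^2&&(1\le s\le S),
\end{align*}
and $g_{-1}(X)=\frac\mu8(\|X\|^2-\|X_S\|^2)$. Let $F$ be the maximum of all these functions and $0$, and put $f(X)=\lambda F(X/\lambda)$.

\emph{The instance is admissible.} The functions $g_s$ ($s\ge0$) and $m_s$ are $6\mu\sqrt d$-Lipschitz, and $\lambda g_{-1}(\cdot/\lambda)$ is $48\alpha$-Lipschitz on $\Omega$. So $f$ is $L$-Lipschitz there. At $X_S$ all $g_s$ vanish and all $m_s$ are nonpositive, so $F(X_S)=0$.

Let $X\succeq0$ and $\Delta=\|X-X_S\|$. If $2\delta_s\le\Delta\le8\delta_s$ for some $0\le s\le S$, then
\[
g_s(X)\ge\frac{\mu\delta_s}8\Big(\Delta-\frac43\delta_s\Big)\ge\frac{\mu\Delta^2}{192}.
\]
The same lower bound holds for $g_S$ if $\Delta\le2\delta_S$, and for $g_{-1}$ if $\Delta\ge8$. After rescaling, $f$ has $\alpha$-quadratic growth on $\mK$ around $X^*=\lambda X_S\in\mK$. This matrix has rank one, and its nonzero eigenvalue is at least $\lambda$.

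\emph{The blocks are uncovered one at a time.} We say that the method is at level $i$ if $\mV\subset\R^I$ and $\mM\subset\mathbb S^I+\spn(D_i)$. Here $I$ consists of coordinate $0$, the blocks before $i$, some spare coordinates, and at most $d/64$ coordinates of block $i$ other than its first. The method starts at level $1$.

By the triangle inequality, for all $X$ and $s\ge1$,
\[
g_s\le\tfrac14g_{s-1}+\ell_s+\tfrac12\mu\delta_s^2 .
\]
On $\mathbb S^I+\spn(D_i)$ we have $a_i\ge0$ by Lemma \ref{lem:hide}, and $a_s=\ell_s=0$ for $s>i$. Hence, on this space,
\[
g_i+\tfrac12\mu\delta_i^2\le m_i,\qquad
\max\{g_s,m_s\}+\tfrac12\mu\delta_s^2\le\tfrac14\big(g_{s-1}+\tfrac12\mu\delta_{s-1}^2\big)\quad(s>i).
\]
By induction, all $g_s$ with $s\ge i$ and all $m_s$ with $s>i$ are at most $\max\{0,m_i\}$. So the maximum defining $F$ is attained by one of $0,g_{-1},\dots,g_{i-1},m_1,\dots,m_i$. Each of these has a subgradient in $\mathbb S^I+\spn(D_i)$; for $m_i$ this uses Lemma \ref{lem:hide}.

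Thus operations of types 1 and 2 preserve the level. As in part (b), an eigenvector computation adds at most one coordinate to $I$, and never the first one of block $i$. Once more than $d/64$ coordinates of block $i$ have been added, we add the whole block to $I$ and pass to level $i+1$.

A method with at most $Sd/64$ eigenvector computations therefore never leaves level $S$, and its output satisfies $e_0^\top Xu_S=0$. Then $\|X/\lambda-X_S\|\ge\delta_S$, and
\[
f(X)-f^*\ge\lambda g_S(X/\lambda)\ge\lambda\mu\delta_S^2/8=12\alpha\lambda^216^{-S}>\eps .\qedhere
\]
\end{proof}

\section{Applications to Non-smooth Problems}\label{sec:apps}

\subsection{Running time}

None of the spectral computations becomes harder as $\eps\to0$. Each extreme eigenvector is needed only to additive error $\Theta(\alpha\lambda)$, for a matrix of spectral norm $O(L)$. The Lanczos method with a random start achieves this with probability $1-p'$ in $O(\sqrt\chi\log(n/p'))$ matrix-vector products \cite{KW}.

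For the rank-$r$ step of Algorithm \ref{alg:main}, $O(\log n)$ block Krylov iterations give, with probability $0.99$, a rank-$r$ orthogonal projector $E$ such that $\|X_s-EX_s\|$ is at most $\sqrt2$ times the best rank-$r$ error \cite{MM}. The matrix $EX_sE\in\mK$ then meets the requirement, and repetition raises the probability.

Each sample is processed in $O(n^2)$ time. For constant $p$, the arithmetic cost of either algorithm is therefore
\[
O\Big(n^2\,\frac{\sigma^2+L^2}{\alpha\eps}+rn^2\frac L{\sqrt{\alpha\eps}}\Big)+n^2\,\mathrm{poly}\Big(\chi,\frac\beta\alpha,\log\frac{n\alpha}\eps\Big).
\]
As $\eps\to0$, the leading term is the time needed just to read dense samples. The algorithms do take the parameters of Assumption \ref{ass} as input, store dense matrices, and query $f$ outside $\mK$. We have not tried to optimize the constants.

\subsection{Specific examples}

\subsubsection{Example 1: Low-rank and sparse matrix estimation}

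For Problem \eqref{eq:sparse} we have $\alpha=\beta=1$, $\sigma^2=\E\|M-\E M\|^2$ and $L=2+\|\E M\|+\lambda_1n$. Theorem \ref{thm:sc} applies with no assumption beyond knowledge of $r$ and $\lambda$. To leading order it uses $O(\sigma^2/\eps)$ observations of $M$, and its number of SVDs does not depend on $\eps$.

Here the loop over $i$ in Algorithm \ref{alg:epoch} can be replaced by the exact step
\[
U_t=\tilde U_t=\arg\min_{u\in\Ball(P,\delta)}\Big\{R(u)+\ip{\hat G_t-Y_t}u+\frac1{2\eta}\|u-U_{t-1}\|^2\Big\},
\]
for which Lemma \ref{lem:slide} holds with $k_m=1$. This step is soft-thresholding with one scalar multiplier for the ball, which is found by sorting $O(n^2)$ breakpoints. When $\E M$ is known, the leading term of the running time becomes $O((r+\log n)n^2L/\sqrt\eps)$. The method of \cite{GK} uses order $\frac1\eps\log\frac1\eps$ rank-$r$ SVDs on the same problem.

\subsubsection{Example 2: The nuclear-norm ball}

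Theorems \ref{thm:qg} and \ref{thm:sc} also hold over $\{X\in\R^{n_1\times n_2}:\|X\|_*\le1\}$, with singular values in place of eigenvalues and with $\Omega$ of radius $3$. To see this, let $n=n_1+n_2$, and let $\pi(Z)$ be twice the upper right block of $Z\in\Sn$. Let $\iota(X)$ be the projection of $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ onto the positive semidefinite cone. Both maps are $\sqrt2$-Lipschitz, $\pi\circ\iota$ is the identity, and $\pi(\mK)$ is the nuclear-norm ball. The nonzero eigenvalues of $\iota(X)$ are the nonzero singular values of $X$.

We run the algorithms on $f\circ\pi$ with constants $(\alpha',\sqrt2L,2\beta,\sqrt2\sigma)$, where $\alpha'=\alpha/4$. Lemma \ref{lem:epoch} uses no growth condition, so it applies with $X^\circ=\iota(X^*)$. Each new center is formed by applying $\pi$, performing the rank-$r$ approximation or the projection in the original space, and applying $\iota$. In the proof of Theorem \ref{thm:qg} this loses a factor $\sqrt2$ in distance, which the choice of $\alpha'$ absorbs. In Lemma \ref{lem:cut}, strong convexity bounds $\frac\alpha2\|\pi(\bar U)-X^*\|^2$, and
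\[
\|P^+-\iota(X^*)\|\le2\big(\|\pi(\bar U)-X^*\|+\|\bar e\|+4\rho\big).
\]
So the lemma holds for $\alpha'$, with last term $32\alpha'\rho^2$. Since $684\,\theta\le1$, the proof of Theorem \ref{thm:sc} is unchanged.

\end{document}
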